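# The Endpoint Learning Rate of Coefficient Regularized Support Vector Machines for Median Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support vector machines regression (SVMR) with the absolute loss and bounded outputs, when the conditional median lies in the reproducing kernel Hilbert space and is of $a$-average type 2, $0<a<\infty$. Let $\theta=(a+1)/(2(a+2))$. Tong, Chen, and Yang stated that, for $C^\infty$ kernels, $l^q$ coefficient regularization ($1\le q<\infty$) reaches the rate $m^{-\theta}$ in $L^{2a/(a+1)}$, improving on the rate known for classical SVMR. We show that the comparison goes the other way. For smooth kernels of rank at least two, classical SVMR attains $m^{-\theta}$, and this is the minimax rate. For a smooth kernel on a connected input space, the coefficient scheme with its best sample-independent parameter has this worst-case rate if and only if either the kernel has finite rank, or its features have disjoint supports and $q=2a/(a-1)$. For a fixed Gaussian kernel on $[0,1]^n$, the exact worst-case order is $m^{-\theta}(\log m/\log\log m)^{n\theta}$. When $n\ge2$, no data-dependent choice of the parameter improves it.

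## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-1,1]$. We use the $\varepsilon$-insensitive loss with $\varepsilon=0$, so the generalization error and the empirical error are
$$\mathcal E(f)=\int|y-f(x)|\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m|y_i-f(x_i)|.$$
The first is minimized by the conditional median $f^*$.

Let $K$ be a Mercer kernel with $K(x,x)\le1$, sections $K_x=K(x,\cdot)$, and reproducing kernel Hilbert space $\mathcal H_K$. The rank of $K$ is $\dim\mathcal H_K$. We compare the classical SVMR
$$\tilde f_{\mathbf z,\mu}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\mu\|f\|_K^2\}\tag{1}$$
with the coefficient regularized SVMR
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\operatorname{span}\{K_{x_i}\}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\},\qquad
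\Omega_{\mathbf z}(f)=\min\Big\{\sum_i|\alpha_i|^q:f=\sum_i\alpha_iK_{x_i}\Big\},\tag{2}$$
where $1\le q<\infty$. Our results hold for every measurable choice of minimizer. Throughout, we write
$$\tau=\lambda m^{1-q}.$$

The distributions we consider satisfy the noise condition of Steinwart and Christmann [2].

**Definition 1.** Fix $0<a<\infty$, $A\ge2^a+1$, and $B\ge1$. The class $\mathcal P$ consists of all $\rho$ whose median satisfies $\|f^*\|_K\le B$ and is of $a$-average type 2 in the following sense. For almost every $x$ there are $c_x\in(0,2]$ and $d_x>0$ such that
$$\rho\big((f^*(x)-t,f^*(x))\mid x\big)\ge d_xt,\qquad \rho\big((f^*(x),f^*(x)+t)\mid x\big)\ge d_xt\qquad(0\le t\le c_x),$$
and $\gamma(x)=c_xd_x$ satisfies $\int\gamma^{-a}d\rho_X\le A$.

Let $\pi$ denote truncation to $[-1,1]$, and put
$$a^*=\frac{2a}{a+1},\qquad\theta=\frac{a+1}{2(a+2)},$$
$$\operatorname{err}(f)=\|\pi(f)-f^*\|_{L^{a^*}_{\rho_X}},\qquad \mathcal R_m(\lambda)=\sup_{\rho\in\mathcal P}\mathbb E\operatorname{err}(f_{\mathbf z,\lambda}).$$

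**Definition 2.** Let $N_K(\eta)$ be the least dimension of a subspace $E\subset\mathcal H_K$ with $\sup_x\operatorname{dist}(K_x,E)\le\eta$. The kernel is *smooth* if $N_K(\eta)=O(\eta^{-p})$ as $\eta\to0$ for every $p>0$. It is *diagonal* if any two sections are parallel or orthogonal.

*Remark 3.* The function $N_K$ is finite by compactness, and it is bounded exactly when $K$ has finite rank. A $C^\infty$ kernel on a cube is smooth. Indeed, partial derivatives of any fixed order are uniformly bounded functionals on $\mathcal H_K$ [12], so piecewise Taylor expansion gives $N_K(\eta)=O(\eta^{-n/k})$ for every $k$.

A kernel is diagonal exactly when $K(x,u)=\sum_j\phi_j(x)\phi_j(u)$ for an orthonormal basis $\{\phi_j\}$ with the sets $\{\phi_j\ne0\}$ pairwise disjoint. Disjoint bumps with rapidly decreasing heights give $C^\infty$ examples of infinite rank. On a connected $X$, a diagonal kernel of rank at least two has a zero section. Thus Gaussian and Sobolev kernels on a cube are not diagonal.

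For $C^\infty$ kernels, scheme (1) is known to have error $O(m^{-\theta+\varsigma})$ for every $\varsigma>0$ [2, 3]. Error analysis for sample-dependent hypothesis spaces was developed in [4, 5]. Using the stepping stone of [4], Tong, Chen, and Yang [1] obtained rates for (2) for all $q\ge1$ with no condition on the marginal distribution. Their Corollary 21 asserts that, for $C^\infty$ kernels, the choice
$$\lambda_m^0=m^{(q-2a-3)/(a+2)}\tag{3}$$
gives the endpoint rate $m^{-\theta}$. Its proof lets a capacity exponent tend to zero in a bound whose constant depends on that exponent. This justifies only $m^{-\theta+\varsigma}$. For least squares, almost optimal rates for all $q$ with Gaussian kernels appear in [6], and improved rates for $q=1$ in [7]. To our knowledge, the earlier work does not decide whether (1) or (2) reaches the endpoint.

In this paper we decide both questions.

- For smooth kernels, scheme (1) attains $m^{-\theta}$ (Theorem 7). No estimator does better on $\mathcal P$ if the rank is at least two (Proposition 10).
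- With the parameter (3), scheme (2) attains $m^{-\theta}$ for kernels of finite rank. For every kernel of infinite rank, it fails to do so on one fixed distribution (Theorems 8 and 13).
- For a smooth kernel of infinite rank on a connected $X$, another sample-independent parameter restores the rate on $\mathcal P$ if and only if $K$ is diagonal and $q=2a/(a-1)$ (Corollary 18). This exponent exceeds 2, so it lies in the range that [1] added to the stepping stone analysis.
- For a fixed Gaussian kernel on a cube, we find the exact order of $\inf_\lambda\mathcal R_m(\lambda)$ (Theorem 19).

We do not treat $\varepsilon>0$ or $a=\infty$. The letters $c,C$ denote positive constants depending only on $K,a,q,A,B$, and on $p$ where it occurs.

## 2. Sample Error and Upper Bounds

### 2.1. Sample Error Estimate

Let $\rho\in\mathcal P$. Then $|f^*|\le1$ and $\gamma\le1/2$ almost everywhere. Moving a distance $t\le3$ from the median increases the conditional risk by at least $2\int_0^td_x\min\{s,c_x\}\,ds\ge\gamma(x)t^2/3$. So, for $|f|\le2$, the excess loss $g=|y-f(x)|-|y-f^*(x)|$ satisfies
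$$|g|\le|f-f^*|\le3,\qquad\mathbb E(g\mid x)\ge\tfrac13\gamma(x)(f(x)-f^*(x))^2.\tag{4}$$
Hölder's inequality then gives the calibration inequality of [2] in the form
$$\|f-f^*\|^2_{L^{a^*}_{\rho_X}}\le3A^{1/a}\,(\mathcal E(f)-\mathcal E(f^*)).\tag{5}$$

Let $\mathcal N(\mathcal G,\eta)$ be the supremum, over all finite samples, of the empirical $l^2$ covering numbers of a class $\mathcal G$. We use the cases $s=0$ and $s=1$ of the concentration inequality of [8], quoted as Lemma 13 in [1].

**Lemma 4.** *Suppose that $|g|\le3$ and $\mathbb Eg\ge0$ for $g\in\mathcal G$, and that $\log\mathcal N(\mathcal G,\eta)\le D\eta^{-p}$ for all $\eta>0$, where $0<p<2$. Let $\hat{\mathbb E}$ be the mean over $l$ independent observations. Each of the following holds with confidence $1-e^{-t}$ for all $g\in\mathcal G$.*

*(a) $\mathbb Eg-\hat{\mathbb E}g\le C\sqrt{(D+t)/l}$.*

*(b) If $\mathbb Eg^2\le V\mathbb Eg$ on $\mathcal G$, with $V\ge3$, then*
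$$\tfrac12\mathbb Eg-\hat{\mathbb E}g\le CV^{\frac{2-p}{2+p}}(D/l)^{\frac2{2+p}}+CVt/l.$$

We also use a consequence of Bernstein's inequality. If $0\le\xi\le M$ and $\hat{\mathbb E}$ is the mean over $m$ observations, then with confidence $1-2e^{-t}$,
$$\hat{\mathbb E}\xi\le2\mathbb E\xi+2Mt/m,\qquad\mathbb E\xi\le2\hat{\mathbb E}\xi+2Mt/m.\tag{6}$$

A single variance bound on all of $X$ loses a power of $m$ that depends on $p$. We avoid this by splitting $X$ according to the noise level, much as the input space is split by margin in [9].

**Proposition 5.** *Let $0<p<2/(a+1)$ and $D\ge1$. Let $\mathcal F$ be a class of continuous functions $X\to[-2,2]$ with $\log\mathcal N(\mathcal F,\eta)\le D\eta^{-p}$ for all $\eta>0$. For $\rho\in\mathcal P$, with confidence $1-5e^{-D}$,*
$$\mathcal E(f)-\mathcal E(f^*)\le4(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*))+C(D/m)^{2\theta}\qquad\forall f\in\mathcal F.$$

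*Proof.* We may assume $D\le m$. Put $\ell=(D/m)^{1/(a+2)}$, $\ell_k=2^k\ell$, and $t_k=D+k$. Let
$$X_0=\{\gamma\le\ell\},\qquad X_k=\{\ell_{k-1}<\gamma\le\ell_k\}\quad(k\ge1).$$
We discard the sets of measure zero, so that $\ell_k\le1$. Let $m_k$ be the number of inputs in $X_k$. We have $\rho_X(X_k)\le A\ell_k^a$ and $t_k/m\le(k+1)\ell^{a+2}$. By (6), with confidence $1-2e^{-t_k}$,
$$m_k/m\le C\ell_k^a,\qquad\rho_X(X_k)\le2m_k/m+2t_k/m.\tag{7}$$

Given the indices that fall in $X_k$, the corresponding observations are independent, with law $\rho$ conditioned on $X_k$. Denote its expectation by $\mathbb E_k$. For $k\ge1$, (4) gives $\mathbb E_kg^2\le(6/\ell_k)\mathbb E_kg$. Apply Lemma 4(b) with $t=t_k$, multiply by $m_k/m$, and use (7). This yields
$$\begin{aligned}\tfrac14\rho_X(X_k)\mathbb E_kg-\frac1m\sum_{x_i\in X_k}g(x_i,y_i)&\le C\ell_k^{\frac{p(a+1)-2}{2+p}}\Big(\frac Dm\Big)^{\frac2{2+p}}+\frac{Ct_k}{m\ell_k}\\&\le C\ell^{a+1}\Big(2^{-k\frac{2-p(a+1)}{2+p}}+(k+1)2^{-k}\Big).\end{aligned}$$
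If $m_k=0$, the bound follows from (7) alone. For $k=0$, Lemma 4(a) bounds the same left side by $C\sqrt{Dm_0}/m+CD/m\le C\ell^{a+1}$.

Since $p(a+1)<2$, these bounds sum to at most $C\ell^{a+1}=C(D/m)^{2\theta}$. The failure probability is at most $3\sum_ke^{-t_k}\le5e^{-D}$. □

Let $\mathcal B_1$ be the unit ball of $\mathcal H_K$, and consider the capacity assumption
$$\log\mathcal N(\mathcal B_1,\eta)\le C\eta^{-p}\quad\forall\eta>0,\qquad\text{for some }0<p<2/(a+1).\tag{8}$$
If $E$ is as in Definition 2 and $P_E$ is the orthogonal projection onto it, then
$$\|f-P_Ef\|_\infty\le\eta\|f\|_K.\tag{9}$$
Hence $\log\mathcal N(\mathcal B_1,2\eta)\le N_K(\eta)\log(3/\eta)$ for $\eta\le1$, and every smooth kernel satisfies (8). Let $\pi_2$ denote truncation to $[-2,2]$.

**Corollary 6.** *Assume (8), and let $\rho\in\mathcal P$, $\mu=m^{-2\theta}$, and $t\ge1$. With confidence $1-Ce^{-t}$,*
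$$\mathcal E(\pi_2f)-\mathcal E(f^*)\le4(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*))+C\mu\,(t^{2\theta}+\|f\|_K^p)\qquad\forall f\in\mathcal H_K.$$

*Proof.* Apply Proposition 5 to $\pi_2(2^j\mathcal B_1)$ with $D=C2^{jp}+t$, and take a union bound over $j\ge0$. Truncation does not increase $\mathcal E_{\mathbf z}$. □

### 2.2. Deriving Upper Bounds

**Theorem 7.** *Assume (8) and take $\mu=m^{-2\theta}$. For $\rho\in\mathcal P$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\operatorname{err}(\tilde f_{\mathbf z,\mu})\le C\Big(\frac{\log(3/\delta)}m\Big)^\theta.$$

*Proof.* Put $R=\|\tilde f_{\mathbf z,\mu}\|_K$. By (1), $\mathcal E_{\mathbf z}(\tilde f_{\mathbf z,\mu})-\mathcal E_{\mathbf z}(f^*)\le\mu(B^2-R^2)$. Since $CR^p-4R^2$ is bounded above, Corollary 6 with $t=\log(C/\delta)$ and (5) give the claim. □

**Theorem 8.** *Let $K$ be any Mercer kernel and take $\lambda=\lambda_m^0$. For $\rho\in\mathcal P$ and $0<\delta<1$, with confidence $1-\delta$,*
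$$\operatorname{err}(f_{\mathbf z,\lambda})\le C\Big(\frac{N_K(m^{-3})+\log(3/\delta)}m\Big)^\theta.$$

*Proof.* With $\mu=m^{-2\theta}$, the choice (3) means $\tau=\mu^{1+q}$. The stepping stone inequality [1, (23)] gives
$$\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal E_{\mathbf z}(\tilde f_{\mathbf z,\mu})+\mu\|\tilde f_{\mathbf z,\mu}\|_K^2+\tau(2\mu)^{-q}\le\mathcal E_{\mathbf z}(f^*)+(B^2+1)\mu.$$
By [1, Lemma 15], $\|f_{\mathbf z,\lambda}\|_K\le\tau^{-1/q}\le m^2$. So, by (9), $f_{\mathbf z,\lambda}$ is uniformly within $1/m$ of a fixed space $E$ of dimension $N_K(m^{-3})$.

The class $\pi(E)$ is VC-subgraph of index at most $\dim E+2$. Therefore $\log\mathcal N(\pi(E),\eta)\le C(\dim E+1)\log(C/\eta)$ for $\eta\le2$ [10, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]. Apply Proposition 5 to $\pi(E)$ with $p=1/(a+1)$ and $D=C(\dim E+\log(3/\delta))$, and use (5). □

### 2.3. The Critical Exponent

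When $q$ is conjugate to $a^*$, Hölder's inequality bounds the norm in $\mathcal H_K$ in terms of the penalty and the error. For diagonal kernels this removes the term $N_K$.

**Theorem 9.** *Let $K$ be smooth and diagonal, $a>1$, and $q=2a/(a-1)$. Take $\lambda=m^{q-1-(q+2)\theta}$. For $\rho\in\mathcal P$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\operatorname{err}(f_{\mathbf z,\lambda})\le C\Big(\frac{\log(3/\delta)}m\Big)^\theta.$$

*Proof.* Put $\mu=m^{-2\theta}$, $t=\log(C/\delta)$, and $T=t^{2\theta}$. Then $\tau=\mu^{1+q/2}$. We may assume $t\le m$. Write $\|\cdot\|_\rho$ and $\|\cdot\|_{\mathbf x}$ for the $L^{a^*}$ norms under $\rho_X$ and under the empirical measure.

*Step 1: comparison of the two norms.* Let $\{\phi_j\}$ be as in Remark 3 and put $s_j=\|\phi_j\|_\infty$. A space that approximates all sections within $\eta/2$ is within $1/2$ of each $\phi_j$ with $s_j\ge\eta$. Taking the trace of its projection shows that there are at most $\frac43N_K(\eta/2)$ such $j$. After reordering, $s_j$ therefore decays faster than any power of $j$.

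Apply (6) to each $|\phi_j|^{a^*}$, with $t+j$ in place of $t$. The supports are disjoint, and $(t/m)^{1/a^*}\le\sqrt{\mu T}$. So, with confidence $1-2e^{-t}$, every $f\in\mathcal H_K$ satisfies
$$\|f\|_{\mathbf x}\le C\big(\|f\|_\rho+\sqrt{\mu T}\|f\|_K\big),\qquad\|f\|_\rho\le C\big(\|f\|_{\mathbf x}+\sqrt{\mu T}\|f\|_K\big).\tag{10}$$
We work on this event and on that of Corollary 6.

*Step 2: separation of coordinates.* Write $f^*=\sum\beta_j^*\phi_j$ and $f_{\mathbf z,\lambda}=\sum\hat\beta_j\phi_j$. By the duality of $l^q$ and $l^{a^*}$, the number $\hat\beta_j$ minimizes $H_j+\Pi_j$, where
$$H_j(\beta)=\frac1m\sum_{i:\,\phi_j(x_i)\ne0}|y_i-\beta\phi_j(x_i)|,\qquad\Pi_j(\beta)=\tau\frac{|\beta|^q}{\|\phi_j\|_{\mathbf x}^q}.$$
If $\|\phi_j\|_{\mathbf x}=0$, we set $\Pi_j(0)=0$ and $\Pi_j=\infty$ elsewhere.

Let $J=\{j:\Pi_j(\beta_j^*)\le\mu(\beta_j^*)^2\}$. For $j\notin J$, rearranging gives $\|\beta_j^*\phi_j\|_{\mathbf x}^{a^*}\le\mu^{a^*/2}(\beta_j^*)^2$. By (10), the function $f^\circ=\sum_{j\notin J}\beta_j^*\phi_j$ satisfies
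$$\|f^\circ\|_\rho\le C\sqrt{\mu T}.\tag{11}$$

Let $o_j$ be the distance from $\hat\beta_j$ to the segment joining $0$ and $\beta_j^*$. Put $\check\beta_j=\beta_j^*$ if $j\notin J$ and $o_j=0$, and $\check\beta_j=\hat\beta_j$ otherwise. We claim that
$$H_j(\check\beta_j)+\Pi_j(o_j)\le H_j(\beta_j^*)+\mu(\beta_j^*)^2.\tag{12}$$
For $j\in J$ this follows from minimality and $o_j\le|\hat\beta_j|$. For $j\notin J$ with $o_j=0$ it is trivial. Two cases with $o_j>0$ remain.

- If $\beta_j^*$ lies between $0$ and $\hat\beta_j$, use minimality and $\Pi_j(\hat\beta_j)\ge\Pi_j(\beta_j^*)+\Pi_j(o_j)$.
- If $0$ lies between $\hat\beta_j$ and $\beta_j^*$, then $H_j(\hat\beta_j)+\Pi_j(o_j)\le H_j(0)$. Convexity then forces $H_j(0)\le H_j(\beta_j^*)$.

*Step 3: control of the Hilbert norm.* Put $\check f=\sum\check\beta_j\phi_j$, $\Pi=\sum\Pi_j(o_j)$, and $R^2=\sum o_j^2$. Then $\|\check f\|_K\le B+R$. By (12) and Corollary 6,
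$$\mathcal E(\pi_2\check f)-\mathcal E(f^*)+4\Pi\le C\mu Q,\qquad Q:=T+R^p.\tag{13}$$
Since $|f^*|\le1$, we have $|\check f-f^*|\le(1+B+R)|\pi_2\check f-f^*|$ almost everywhere. Thus (5), (10), and (13) give $\|\check f-f^*\|_{\mathbf x}\le C(1+R)\sqrt{\mu Q}$. As $o_j\le|\check\beta_j-\beta_j^*|$, Hölder's inequality yields
$$R^2\le(\Pi/\tau)^{1/q}\,\|\check f-f^*\|_{\mathbf x}\le C(1+R)\,Q^{1/q+1/2}.$$
Because $q>2$, it follows that $R\le CQ$. Because $p<1$, this implies $Q\le CT$.

Finally, $|\pi(f_{\mathbf z,\lambda})-f^*|\le|\pi_2\check f-f^*|+|f^\circ|$ almost everywhere. The theorem follows from (5), (11), and (13). □

## 3. Lower Bounds and Exact Learning Rates

The distributions in this section have discrete marginals and $\|f^*\|_K\le1/2$. We use two laws for the noise $\zeta=y-f^*(x)$ at an atom $x$.

- The atom is *$\ell$-flat*, where $0<\ell\le1/2$, if $\zeta$ has density $2\ell$ on $(-\frac12,\frac12)$ and mass $\frac12-\ell$ at each endpoint. Then $\gamma(x)=\ell$.
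- The atom is *sharp* if $\zeta$ is uniform on $[-1/m,1/m]$. Then $\gamma(x)=1/2$.

Unless we say otherwise, points are $\frac12$-flat. In each construction, the atoms with $\gamma<1/2$ contribute at most $1$ to $\int\gamma^{-a}d\rho_X$, so that $\rho\in\mathcal P$.

**Proposition 10.** *If $K$ has rank at least two, then for large $m$ every estimator $f_{\mathbf z}$ satisfies $\sup_{\rho\in\mathcal P}\mathbb E\operatorname{err}(f_{\mathbf z})\ge cm^{-\theta}$.*

*Proof.* Choose $u,u_0$ with independent sections and put $\ell=m^{-1/(a+2)}$. Let $u$ be $\ell$-flat with mass $w=(\ell/2)^a$, give the remaining mass to $u_0$, and let $f^*=0$.

Form a second distribution by moving conditional mass $2\ell h$ at $u$ from $-\frac12$ to $\frac12$, where $h\le1/4$ is a small constant. Its median is $h$ at $u$ and $0$ at $u_0$, and $\gamma(u)\ge\ell/2$, so it also lies in $\mathcal P$. The Kullback–Leibler divergence of the two laws is at most $Cw\ell^2h^2\le C/m$. Their medians are at distance $hw^{1/a^*}\ge cm^{-\theta}$. Le Cam's two-point bound [14, Chapter 2] gives the claim. □

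For an atom $x$, let $\hat w_x$ be its empirical mass, and define
$$\xi_x=\frac1m\sum_{x_i=x}\operatorname{sgn}\zeta_i,\qquad\nu_x(h)=\frac1m\#\{i:x_i=x,\ |\zeta_i|<h\},\qquad F_x(t)=\frac1m\sum_{x_i=x}|\zeta_i-t|.$$
Then $\mathcal E_{\mathbf z}(f)=\sum_xF_x(f(x)-f^*(x))$. The following facts are elementary.

**(F1)** On $(-h,h)$, the one-sided derivatives of $F_x$ differ from $-\xi_x$ by at most $2\nu_x(h)$.

**(F2)** $F_x(t)\ge F_x(0)-|\xi_x|\min\{|t|,1\}$ for all $t$.

**(F3)** An $\ell$-flat atom of mass $w_x$ has $\mathbb E\xi_x^2=w_x/m$, and $\mathbb E\nu_x(h)=4h\ell w_x$ for $h\le1/2$.

**(F4)** If the coefficients of the copies of $x$ in the sample add up to $b_x$, their least possible contribution to the penalty is $\tau\hat w_x^{1-q}|b_x|^q$.

For a finite set $S$ with independent sections and $x\in S$, let $L_x\in\operatorname{span}\{K_u:u\in S\}$ be the function equal to $1$ at $x$ and $0$ on the rest of $S$. It has the expansion $L_x=\sum_{u\in S}\langle L_x,L_u\rangle_KK_u$.

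### 3.1. Small Regularization Parameters

We first show that a small penalty makes (2) fit the noise. Put $h_0=2^{-11}$.

**Lemma 11.** *Let $mw\ell^2=N$ and $r=w\ell$. Let $U$ be a set of $N$ atoms, each $\ell$-flat and of mass $w/N$, with $f^*=0$ on $U$. Call $x\in U$ tilted if $F_x$ is monotone on $(-h_0,h_0)$ with slope at least $r/(4N)$ in absolute value. With probability at least $1/16$, at least $N/16$ atoms are tilted.*

*Proof.* We have $\mathbb E\xi_x^2=(r/N)^2$ and $\mathbb E\xi_x^4\le(3+\ell^2)(r/N)^4$. By the Paley–Zygmund inequality, $|\xi_x|\ge r/(2N)$ with probability at least $9/64$. By (F3), $\nu_x(h_0)>r/(8N)$ with probability at most $32h_0=1/64$. By (F1), each atom is therefore tilted with probability at least $1/8$. The fraction of tilted atoms lies in $[0,1]$ and has mean at least $1/8$, which gives the claim. □

On this event, if $|f_{\mathbf z,\lambda}|\ge h_0$ at all tilted atoms, then
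$$\operatorname{err}(f_{\mathbf z,\lambda})\ge h_0(w/16)^{1/a^*}.\tag{14}$$

**Lemma 12.** *In the setting of Lemma 11, let $S\supset U$ have independent sections. Let $C_0\ge1$ and $\Lambda>8qC_0$, and suppose that*
$$|S|\le\Lambda,\qquad\|L_x\|_K\le\Lambda\ \text{ and }\ \hat w_x\ge\frac w{2\Lambda}\quad(x\in S),\qquad\tau\le\Lambda^{-5q}rw^{q-1}.$$
*Suppose also that one of the following holds:*

*(i) all sample inputs lie in $S$;*

*(ii) $\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le C_0r$, and each $L_x$ with $x\in U$ vanishes at the sample inputs outside $S$.*

*Then $|f_{\mathbf z,\lambda}|\ge h_0$ at every tilted atom.*

*Proof.* The coefficients of $L_x$ are at most $\Lambda^2$ in absolute value. By (F4),
$$\lambda\Omega_{\mathbf z}(L_x)\le(2\Lambda^3)^q\tau w^{1-q}\le(2\Lambda^{-2})^qr.$$
Note that $\Omega_{\mathbf z}^{1/q}$ is a norm. In case (i), the interpolant of the empirical medians on $S$ minimizes $\mathcal E_{\mathbf z}$, and its penalty is at most $(2/\Lambda)^qr\le r$. The penalty of $f_{\mathbf z,\lambda}$ cannot be larger, so (ii) holds.

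Now suppose that $x$ is tilted and $|f_{\mathbf z,\lambda}(x)|<h_0$. Moving $f_{\mathbf z,\lambda}$ along one of the directions $\pm L_x$ decreases the empirical error at rate at least $r/(4N)$. It increases the penalty at rate at most
$$q(C_0r)^{1-1/q}\cdot2\Lambda^{-2}r^{1/q}<\frac r{4\Lambda}\le\frac r{4N}.$$
This contradicts minimality. □

**Theorem 13.** *Let $K$ be any Mercer kernel of infinite rank, and let $1\le q<\infty$. There exist $\rho\in\mathcal P$ with $f^*=0$ and sample sizes $m_1<m_2<\cdots$ such that, for $m=m_j$ and $\lambda=\lambda_m^0$,*
$$\operatorname{Prob}\{\operatorname{err}(f_{\mathbf z,\lambda})\ge j\,m^{-\theta}\}\ge1/20.$$

*Proof.* Choose $N_j$ with $h_0(2^{-j}/16)^{1/a^*}N_j^\theta\ge j$. Split a sequence of points with independent sections into $\{u_0\},U_1,U_2,\dots$, where $|U_j|=N_j$. Let $S_j=\{u_0\}\cup U_1\cup\dots\cup U_j$. Fix $\Lambda_j>8q$ exceeding $|S_j|$ and the norms of the functions $L_x$ of $S_j$.

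For sample sizes still to be chosen, put
$$\ell_j=(2^jN_j/m_j)^{1/(a+2)},\qquad w_j=2^{-j}\ell_j^a,\qquad r_j=w_j\ell_j.$$
Make the points of $U_j$ $\ell_j$-flat with mass $w_j/N_j$, and give the remaining mass to $u_0$. Then $m_jw_j\ell_j^2=N_j$ and $\sum_jw_j\ell_j^{-a}=1$.

Starting from $m_0=1$, choose $m_j$ successively so large that the following conditions hold.

1. We have $\ell_j\le1/2$ and $w_j\le2^{-j}/(200m_{j-1})$, and the masses $w_j/N_j$ decrease with $j$.
2. With probability at least $1-1/200$, a sample of size $m_j$ gives every point of $S_j$ empirical mass at least $w_j/(2N_j)$. This can be arranged because the expected counts are at least $\ell_j^{-2}$.
3. At $m=m_j$, we have $\tau\le\Lambda_j^{-5q}r_jw_j^{q-1}$. This can be arranged because $\tau=m_j^{-2\theta(q+1)}$, while $r_jw_j^{q-1}\ge r_j^q$ and $r_j$ is a fixed multiple of $m_j^{-2\theta}$.

By condition 1, a sample of size $m_j$ leaves $S_j$ with probability at most $1/200$. Lemmas 11 and 12(i) therefore give (14), with $w=w_j$, with probability at least $1/16-1/100>1/20$. The choice of $N_j$ completes the proof. □

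To treat arbitrary $\lambda$, let $K$ have infinite rank, fix $0<b\le1/2$, and put
$$\Lambda=m^b,\qquad N=\min\{N_K(1/\Lambda),\lfloor\Lambda\rfloor\}-1,\tag{15}$$
$$\ell=(N/m)^{1/(a+2)},\qquad w=\ell^a,\qquad r=\ell^{a+1}.\tag{16}$$
Then $mw\ell^2=N$ and $w^{1/a^*}=\sqrt r=(N/m)^\theta$.

From now on $m$ is large. Each remaining construction has at most $2\Lambda$ atoms, and their expected counts are at least a fixed positive power of $m$. By Chernoff's bound, with probability $1-o(1)$ all empirical masses are within a factor 2 of the true masses. We always work on this event.

**Proposition 14.** *With the notation (15) and (16), $\mathcal R_m(\lambda)\ge c\sqrt r$ in each of the following cases:*

*(a) $\tau\le\Lambda^{-5q}rw^{q-1}$;*

*(b) $X$ is connected, $K$ is diagonal, and $\tau\le\Lambda^{-7q}r^{1+q/2}$.*

*Proof.* Let $S$ be a set of $N+1$ Fekete points, that is, points maximizing the Gram determinant. For $x\in S$, the other sections span a space of dimension $N<N_K(1/\Lambda)$. Some section is at distance more than $1/\Lambda$ from this space, and by maximality so is $K_x$. The distance of $K_x$ equals $1/\|L_x\|_K$. Hence $\|L_x\|_K\le\Lambda$ and $\|K_x\|_K\ge1/\Lambda$.

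Let $U$ consist of $N$ points of $S$, distributed as in Lemma 11, and let $f^*=0$.

(a) Give the mass $1-w$ to the remaining point of $S$. Apply Lemma 12(i) and (14).

(b) Put $\eta=\Lambda^{-2}\sqrt r$. For $x\in U$, the function $K_x$ vanishes at the other points of $S$. By connectedness there is $x'$ with $K(x,x')=\eta K(x,x)$. Since $K$ is diagonal, $K_{x'}=\eta K_x$. Give each $x'$ the mass $(1-w)/N$.

Problem (2) now separates. With $g_x=K_x/K(x,x)$, the value $f_{\mathbf z,\lambda}(x)$ minimizes
$$F_x(t)+F_{x'}(\eta t)+\lambda\Omega_{\mathbf z}(g_x)|t|^q.\tag{17}$$
Representing $g_x$ by the copies of $x'$ gives
$$\lambda\Omega_{\mathbf z}(g_x)\le\tau(4N\Lambda^2/\eta)^q\le(4\Lambda^{-2})^qr=o(r/N).$$
For $|t|<1$, the slope of the middle term of (17) is at most $\eta(|\xi_{x'}|+2\nu_{x'}(\eta))$ in absolute value. The sum of these bounds over $x\in U$ has mean at most $\eta(\sqrt{N/m}+4\eta)\le5r\Lambda^{-2}$. With probability $1-o(1)$, they are therefore all below $r/(8N)$.

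At a tilted atom, (17) is then strictly monotone on $(-h_0,h_0)$. So (14) applies. □

### 3.2. Large Regularization Parameters

We next use a rarely sampled point $v$ whose label is almost exact. When the coefficient of $K_v$ is too expensive, the algorithm can fit $v$ only through other sections, and this produces an error at a heavier point $u$.

Let $S$ be a disjoint union $\{u\}\cup W\cup U$ with independent sections, where $W$ and $U$ may be empty. Suppose that $v\notin S$ satisfies
$$K_v=\sum_{x\in\{u\}\cup W}\omega_xK_x+\psi,\qquad\psi|_S=0,\qquad\sigma:=\|\psi\|_K>0,\qquad\omega_u\ne0.\tag{18}$$
Let $\rho_X$ be supported on $S\cup\{v\}$ and possibly one point with zero section. Let $v$ and the points of $W$ be sharp. Take
$$f^*=-hL_u+2\omega_uh\,\psi/\sigma^2,\tag{19}$$
where $h>0$ is small enough that $\|f^*\|_K\le1/2$. Then $f^*(u)=-h$, $f^*(v)=\omega_uh$, and $f^*$ vanishes at the other atoms. Put
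$$G=2h\big(|\xi_u|+\nu_u(h)\big)+\sum_{x\in U}|\xi_x|+\frac2m.$$

**Lemma 15.** *Suppose that $\hat w_x\ge|\omega_x|\hat w_v$ for $x\in W$ and that $\hat w_v|\omega_u|h\ge4G$. If $|f_{\mathbf z,\lambda}(u)+h|\le h/4$, then*
$$\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le2\hat w_v|\omega_u|h,\qquad\tau\le(2\hat w_v\sigma^2)^q(|\omega_u|h)^{1-q}.$$

*Proof.* Write $f=f_{\mathbf z,\lambda}=\sum_xb_xK_x$. Comparison with the zero function gives $\lambda\Omega_{\mathbf z}(f)\le\mathcal E_{\mathbf z}(0)-\mathcal E_{\mathbf z}(f)$. At a sharp atom, $F_x(t)$ differs from $\hat w_x|t|$ by at most $\hat w_x/m$. Using (F1) and (F2) at the other atoms, we get
$$\lambda\Omega_{\mathbf z}(f)\le G+\hat w_v|\omega_u|h-\hat w_v|f(v)-\omega_uh|-\sum_{x\in W}\hat w_x|f(x)|.\tag{20}$$
This proves the first bound.

Pairing (18) with $f$ gives
$$f(v)-\sum_{x\in W}\omega_xf(x)=\omega_uf(u)+\sigma^2b_v.$$
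In particular, $b_v$ is determined by $f$. Since $|f(u)-h|\ge7h/4$, the two subtracted terms in (20) add up to at least $\hat w_v(\frac74|\omega_u|h-\sigma^2|b_v|)$. By (F4),
$$\tau\hat w_v^{1-q}|b_v|^q\le\hat w_v\big(\sigma^2|b_v|-\tfrac12|\omega_u|h\big).$$
Hence $|b_v|\ge|\omega_u|h/(2\sigma^2)$ and $\tau\le\hat w_v^q\sigma^2|b_v|^{1-q}$. The second bound follows. □

In our applications $c\le|\omega_u|\le C$ and $\mathbb EG\le Cr$. We give $v$ the mass $C'r/h$, where $C'$ is a large constant; this mass will tend to zero. By Markov's inequality, $\hat w_v|\omega_u|h\ge4G$ then holds with probability at least $0.99-o(1)$, and the conclusion of Lemma 15 becomes
$$\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le Cr,\qquad\tau\le Cr^qh\,(\sigma/h)^{2q}.\tag{21}$$

**Proposition 16.** *Let $X$ be connected, and use the notation (15) and (16). There are $c,C$ such that $\mathcal R_m(\lambda)<c\sqrt r$ implies the following.*

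*(a) If no section is zero, then $\tau\le Cr^{q+1/2}$.*

*(b) If some section is zero and $K$ is not diagonal, then $\tau\le Cr^q$.*

*(c) If some section is zero, then $\tau\le C\min\{r^{1+q/2},\,rw^{q-1}\}$.*

*Proof.* We use two kinds of atom $u$, always with $h$ a small constant multiple of $\sigma$.

- A *wide* atom is $\frac12$-flat, has mass at least $1/2$, and is used with $\sigma=\sqrt r$.
- A *narrow* atom is $\ell$-flat, has mass $w$, and is used with $\sigma$ independent of $m$. The unused mass is placed at a point with zero section.

In both cases (F3) gives $\mathbb E[h(|\xi_u|+\nu_u(h))]\le Cr$. Also in both cases, $|f_{\mathbf z,\lambda}(u)+h|>h/4$ implies $\operatorname{err}(f_{\mathbf z,\lambda})\ge c'\sqrt r$. If $c$ is small enough, our hypothesis therefore forces $|f_{\mathbf z,\lambda}(u)+h|\le h/4$ with probability at least $1/2$.

(a) Fix $u$. The continuous function $x\mapsto\operatorname{dist}(K_x,\mathbb RK_u)$ vanishes at $u$ and is not identically zero. So it takes the value $\sqrt r$ at some $v$. Then (18) holds with $S=\{u\}$. Since $\min_x\|K_x\|_K>0$, we have $c\le|\omega_u|\le C$. Take $u$ wide and apply (21).

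(b) Fix $u,v$ whose sections are neither parallel nor orthogonal. Take $S=\{u\}$ with $u$ narrow, and apply (21).

(c) Here we omit $v$. Put $\sigma=\|K_u\|_K$ and $f^*=-hK_u/\sigma^2$. The solution is a multiple $b_uK_u$. If $|b_u\sigma^2+h|\le h/4$, comparison with the zero function gives
$$\tau\hat w_u^{1-q}\Big(\frac{3h}{4\sigma^2}\Big)^q\le2h\big(|\xi_u|+\nu_u(h)\big).$$
By Markov's inequality, $\tau\le Cr\sigma^q\rho_X(\{u\})^{q-1}$. Connectedness provides $u$ with $\sigma=\sqrt r$, and a wide atom there gives the first bound. A narrow atom at any fixed $u$ with $K_u\ne0$ gives the second. □

### 3.3. Deriving Exact Learning Rates

Except in the case of Theorem 9, the ranges of $\lambda$ excluded in Sections 3.1 and 3.2 cover all parameters.

**Theorem 17.** *Let $X$ be connected and let $K$ be a Mercer kernel of infinite rank. Suppose that $K$ is not diagonal or that $q(a-1)\ne2a$. Then there are $b,c>0$ such that, for all large $m$,*
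$$\inf_{\lambda>0}\mathcal R_m(\lambda)\ge c\Big(\frac{\min\{N_K(m^{-b}),\,m^b\}}m\Big)^\theta.$$

*Proof.* Suppose that $\mathcal R_m(\lambda)<c\sqrt r$ with $c$ small. Put $\Delta=a-q(a-1)/2$, so that $r^{q/2}=\ell^\Delta w^{q-1}$. Proposition 16 gives the following bounds.

| Case | Upper bound for $\tau$ |
|---|---|
| No zero section | $C\sqrt r\,\ell^{q-1}\cdot rw^{q-1}$ |
| A zero section, $\Delta>0$ | $C\ell^{\Delta}\cdot rw^{q-1}$ |
| A zero section, $\Delta\le0$, $K$ not diagonal | $C\ell^{q-1}\cdot rw^{q-1}$ |
| A zero section, $\Delta<0$, $K$ diagonal | $C\ell^{-\Delta}\cdot r^{1+q/2}$ |

These cases are exhaustive. In each row the first factor is a positive power of $\ell$; in the third row this holds because $\Delta\le0$ implies $q>2$. Since $\ell\le m^{-1/(2(a+2))}$, we can fix $b$ so small that this factor, together with its constant, is at most $\Lambda^{-7q}$ for large $m$.

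The first three rows then contradict Proposition 14(a), and the last contradicts Proposition 14(b). □

**Corollary 18.** *Let $K$ be a smooth kernel on a connected $X$, and let $1\le q<\infty$. Then $\inf_\lambda\mathcal R_m(\lambda)=O(m^{-\theta})$ if and only if*

*(i) $K$ has finite rank, or*

*(ii) $K$ is diagonal, $a>1$, and $q=2a/(a-1)$.*

*In all other cases, $m^\theta\inf_\lambda\mathcal R_m(\lambda)\to\infty$.*

*Proof.* For sufficiency, integrate the tail bounds of Theorems 8 and 9. In the other cases $N_K(m^{-b})\to\infty$, and Theorem 17 applies. □

For Gaussian kernels the bounds of Theorems 8 and 17 match. The scale $\log m/\log\log m$ below is the one familiar from the covering numbers of Gaussian spaces [13].

**Theorem 19.** *Let $X=[0,1]^n$ and $K(x,u)=\exp(-\chi|x-u|^2)$ with $\chi>0$ fixed. For every $1\le q<\infty$, as $m\to\infty$,*
$$\inf_{\lambda>0}\mathcal R_m(\lambda)\asymp\mathcal R_m(\lambda_m^0)\asymp m^{-\theta}\Big(\frac{\log m}{\log\log m}\Big)^{n\theta}.\tag{22}$$
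*If $n\ge2$, then for each large $m$ there is $\rho\in\mathcal P$ such that, with probability at least $1/20$,*
$$\operatorname{err}(f_{\mathbf z,\lambda})\ge c\,m^{-\theta}\Big(\frac{\log m}{\log\log m}\Big)^{n\theta}\quad\text{simultaneously for all }\lambda>0.\tag{23}$$

*Proof. Step 1: the order of $N_K$.* In one variable, the functions $e^{-\chi t^2}(2\chi)^{j/2}t^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis [11]. Their tensor products with all indices below $k$ approximate every section with squared error at most $C(2\chi)^k/k!$. Hence $N_K(m^{-3})\le C(\log m/\log\log m)^n$.

Let $S=\{0,1/k,\dots,(k-1)/k\}^n$ with $k\ge2$. The Lagrange polynomials of the one-dimensional grid have coefficients at most $(2k)^k$. Multiply them by $e^{-\chi t^2}$, normalize them at their nodes, and take tensor products. Since $L_x$ is the interpolant of least norm, we obtain $\|L_x\|_K\le k^{Ck}$.

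Given $b>0$, put $\Lambda=m^b$ and choose $k\asymp\log m/\log\log m$ with $k^{Ck}\le\Lambda$ and $|S|\le\Lambda$. Here $C$ is taken large enough to serve in Step 2 as well. If $\dim E<|S|$, some $f\in\operatorname{span}\{L_x\}$ is orthogonal to $E$ and has $\max_S|f|=1$. Then $\|f\|_K\le\Lambda^2$, so some section is at distance at least $\Lambda^{-2}$ from $E$. Thus $N_K(m^{-3b})\ge k^n$. As $b$ is arbitrary, Theorems 8 and 17 give (22).

*Step 2: a configuration satisfying (18).* Let $n\ge2$ and fix a small $b$. Put $u=0$, let $W$ be the set of the other grid points on the last coordinate axis, and let $U$ be the rest of $S$. Define $\ell,w,r$ by (16) with $N=|U|=k^n-k$. Put $v=(0,\dots,0,\Lambda\sqrt r)$.

Let $\psi$ be the component of $K_v$ orthogonal to the sections at $\{u\}\cup W$. Since $K$ is a product kernel, $\psi$ is a Gaussian in the first $n-1$ variables times a function of the last variable that vanishes at all nodes. So $\psi|_S=0$. Pairing the decomposition of $K_v$ with $L_x$ shows that $L_x(v)=0$ for $x\in U$, and $\omega_x=L_x(v)$ for $x\in\{u\}\cup W$.

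We have $\|K_v-K_u\|_K\le C\Lambda\sqrt r$. Therefore $\sigma\le C\Lambda\sqrt r$, and
$$|\omega_x-L_x(u)|\le C\Lambda^2\sqrt r=o(1)\qquad(x\in\{u\}\cup W).$$
To bound $\sigma$ from below, let $x^{(n)}$ denote the last coordinate and put
$$g(x)=e^{-\chi|x|^2}\prod_{i=0}^{k-1}\big(x^{(n)}-i/k\big).$$
This function vanishes on $S$, so $g(v)=\langle g,\psi\rangle_K$. Hence $\sigma\ge|g(v)|/\|g\|_K\ge k^{-Ck}\Lambda\sqrt r\ge\sqrt r$.

*Step 3: the distribution.* Take $h=\sqrt r/10$. The function (19) then has norm at most $1/2$. Distribute $U$ as in Lemma 11. Give $v$ the mass $C'r/h$, give each point of $W$ the mass $1/(4k)$, and give $u$ the remaining mass, which exceeds $1/2$.

Since $\mathbb E\sum_{x\in U}|\xi_x|\le r$, we have $\mathbb EG\le Cr$. With probability at least $1/16-1/100-o(1)>1/20$, the event of Lemma 11 and the two sample conditions of Lemma 15 hold together. This event does not involve $\lambda$.

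On this event, let $\lambda>0$ be arbitrary. If $|f_{\mathbf z,\lambda}(u)+h|>h/4$, then the error is at least $c\sqrt r$. Otherwise (21) gives $\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le Cr$ and, since $b$ is small,
$$\tau\le C\Lambda^{2q}r^{q+1/2}\le\Lambda^{-5q}rw^{q-1}.$$
Lemma 12(ii) and (14) again give an error of at least $c\sqrt r$. Since $\sqrt r=(N/m)^\theta$, this proves (23). □

*Remark 20.* For kernels of finite smoothness the gap can be a power of $m$. Let $\mathcal H_K$ be the Sobolev space of order $s>n(a+1)/2$ on a cube. Its unit ball has uniform-norm entropy of order $\eta^{-n/s}$ [15]. So (8) holds, and (9) shows that $N_K(\eta)$ grows at least like a power of $1/\eta$. By Theorems 7 and 17, scheme (1) attains $m^{-\theta}$, while for every $q$ there is $\varsigma>0$ with $\inf_\lambda\mathcal R_m(\lambda)\ge cm^{-\theta+\varsigma}$.

*Remark 21.* We close with the comparison made at the end of [1]. The general bound [1, Theorem 17] is unaffected by our results, and by (22) the parameter (3) gives the best possible worst-case order for a Gaussian kernel. For finite $a$, however, Theorems 8 and 13 show that the conclusion of [1, Corollary 21] holds for all admissible distributions exactly when $K$ has finite rank. By Theorem 7, the same conclusion holds for classical SVMR with every smooth kernel.

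## References

[1] H. Tong, D.-R. Chen, and F. Yang, "A simpler approach to coefficient regularized support vector machines regression," *Abstract and Applied Analysis*, vol. 2014, Article ID 206015, 2014.

[2] I. Steinwart and A. Christmann, "Estimating conditional quantiles with the help of the pinball loss," *Bernoulli*, vol. 17, no. 1, pp. 211–225, 2011.

[3] D.-H. Xiang, T. Hu, and D.-X. Zhou, "Approximation analysis of learning algorithms for support vector regression and quantile regression," *Journal of Applied Mathematics*, vol. 2012, Article ID 902139, 2012.

[4] Q. Wu and D.-X. Zhou, "SVM soft margin classifiers: linear programming versus quadratic programming," *Neural Computation*, vol. 17, no. 5, pp. 1160–1187, 2005.

[5] Q. Wu and D.-X. Zhou, "Learning with sample dependent hypothesis spaces," *Computers and Mathematics with Applications*, vol. 56, no. 11, pp. 2896–2907, 2008.

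[6] S. Lin, J. Zeng, J. Fang, and Z. Xu, "Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel," arXiv:1312.5465, 2013.

[7] L. Shi, X. Huang, Y. Feng, and J. A. K. Suykens, "Sparse kernel regression with coefficient-based $\ell_q$-regularization," *Journal of Machine Learning Research*, vol. 20, no. 161, pp. 1–44, 2019.

[8] Q. Wu, Y. Ying, and D.-X. Zhou, "Multi-kernel regularized classifiers," *Journal of Complexity*, vol. 23, no. 1, pp. 108–134, 2007.

[9] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Annals of Statistics*, vol. 35, no. 2, pp. 608–633, 2007.

[10] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[11] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Transactions on Information Theory*, vol. 52, no. 10, pp. 4635–4643, 2006.

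[12] D.-X. Zhou, "Derivative reproducing properties for kernel methods in learning theory," *Journal of Computational and Applied Mathematics*, vol. 220, pp. 456–463, 2008.

[13] T. Kühn, "Covering numbers of Gaussian reproducing kernel Hilbert spaces," *Journal of Complexity*, vol. 27, no. 5, pp. 489–499, 2011.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[15] D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, 1996.
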